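\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{$K$-user D2D Coded Caching with One Random Sender: Exact Tradeoffs for Four and Five Users with Enough Files, and Bounds for Any $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Liu and Kang found the optimal rate-memory tradeoff of a three-user device-to-device (D2D) caching network in which any one user may become the sender while the others request files. We study this network with $K$ users, $N$ files and caches of size $M\in[N/2,N]$. We give an MDS-coded scheme whose tradeoff has $K$ corner points, and prove converses that allow arbitrary placement and delivery. The scheme is optimal at every cache size for $K=4$, $N\ge12$ and for $K=5$, $N\ge26$. For every $K$, it is optimal for $M\ge N/\sqrt2$ if $N\ge(K-2)^2$, and on the segment starting at $M=N/2$ if $N\ge N_K=(K-2)(K^2-K+6)/3$.

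We also obtain results for all $K$ and all cache sizes. If $N\ge K-1$, the scheme is optimal among those that encode each cached file separately. For any $N$, a linear placement can save at most one file of memory over it. For unrestricted codes, we determine the optimal rate within a factor of $2$ if $N\ge N_K$, and within a factor of $4$ for any $N$.
\end{abstract}

\section{Introduction}

A cache-aided network stores content at its users when traffic is light, in order to transmit less when traffic is heavy. These two stages are the \emph{placement phase} and the \emph{delivery phase}. Maddah-Ali and Niesen (MAN) \cite{MAN} showed that a suitable placement lets one coded transmission of a server help several users with different requests. Ji, Caire and Molisch \cite{JCM} carried this idea to device-to-device (D2D) networks, where the users serve one another from their caches. In both settings the aim is the \emph{rate-memory tradeoff}, the least worst-case delivery rate at each cache size.

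Exact tradeoffs are rare when the caches may hold arbitrary functions of the files. With a server, Tian \cite{Tian} solved the two-user case. Yu, Maddah-Ali and Avestimehr \cite{YMA} solved the case of at most five users as the number of files grows, and gave a factor of $2.00884$ in general. For D2D networks, Yapar \emph{et al.} \cite{Yapar} found the optimum under uncoded placement and one-shot delivery.

Wang, Liu and Kang \cite{WLK} introduced a D2D model in which the users without a request are the senders, and the roles are unknown during placement. Their main theorem gives the exact tradeoff for three users, with two random requesters and one sender (2RR1S), for every number of files. For $K$ users they gave three achievable points and no converse \cite[Theorem 3]{WLK}. Related models allow all users to transmit while only some request \cite{WTLK}, or all users to request while only some transmit \cite{TS,UNR}. To our knowledge, the tradeoff of the model of \cite{WLK} has not been determined for any $K>3$.

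\subsection{Main Contributions}
We consider $K$ users, of whom any one may be the sender while the other $K-1$ request files. There are $N$ files and each cache holds $M$ files. Let
\[
N_K=\tfrac13(K-2)(K^2-K+6),\qquad\text{so that } N_3=4,\ N_4=12,\ N_5=26 .
\]

\noindent 1) We give a scheme with $K$ corner points. At $M=2N/3$ its rate is at most $2/3$ for every $K$, while the rate of \cite[Theorem 3]{WLK} is at least $(K-3)/3$ when $N\ge K-1$.

\noindent 2) For $K=4,5$ and $N\ge N_K$, we prove that the scheme is optimal among all codes at every cache size. For every $K$, we prove the same for $M\ge N/\sqrt2$ if $N\ge(K-2)^2$, and for $M\le\frac{K-1}{2K-3}N$ if $N\ge N_K$.

\noindent 3) For every $K$ and $M$, the scheme is optimal among placements that do not mix files if $N\ge K-1$. It is within one file of memory of every linear placement.

\noindent 4) For unrestricted codes and every $K$ and $M$, we determine the optimal rate within a factor of $2$ if $N\ge N_K$, and within a factor of $4$ for all $N$.

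\section{System Model}

There are $K\ge3$ users and $N\ge2$ independent files $W=(W_1,\dots,W_N)$, each uniform on $\mathbb F_q^F$. Sizes and entropies are measured in files, so $H(W_n)=1$. We write $[j]=\{1,\dots,j\}$ and $W_{[j]}=(W_1,\dots,W_j)$, and we let $A=K-1$ be the number of requesters.

In the placement phase, User $k$ stores $Z_k=\varphi_k(W)$, of size at most $M$. In the delivery phase, some User $s$ is the sender and each User $k\ne s$ requests a file $d_k\in[N]$. The sender and the requests are known to all. The sender broadcasts a signal $X$ of size at most $R$, which may depend on $s$ and on the requests, such that
\begin{equation}\label{dec}
H(X|Z_s)=0,\qquad H(W_{d_k}|X,Z_k)=0\quad(k\ne s).
\end{equation}
A scheme must satisfy (\ref{dec}) for every sender and all requests. The infimum of $R$ over all $q$, $F$ and schemes is denoted by $R^*(M)$. All our results remain true if $q=2$ is imposed, and then $K=3$ is the 2RR1S problem of \cite{WLK}.

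Since any user may have to deliver any file to any other user,
\begin{equation}\label{pair}
H(W|Z_k,Z_l)=0\qquad(k\ne l).
\end{equation}
Hence $M\ge N/2$, and we assume $N/2\le M\le N$ throughout.

A placement is \emph{file-wise} if $Z_k=(\varphi_{k,1}(W_1),\dots,\varphi_{k,N}(W_N))$ for arbitrary functions $\varphi_{k,n}$. It is \emph{linear} if each $\varphi_k$ is $\mathbb F_q$-linear; such a placement may mix files. Neither term restricts the delivery.

\subsection{Averaging over labellings}
Renaming the users and files of a scheme gives a scheme with the same $M$ and $R$. For a quantity $Q$ defined from a scheme, let $\av{Q}$ be its average over the $K!N!$ renamed schemes. Then $\av{Q}$ is unchanged when the user or file indices in the definition of $Q$ are permuted. This is the usual symmetry argument \cite{Tian,YMA,WLK}. Define
\[
u_j=\av{H(W|Z_1,W_{[j]})},\quad \mu=\frac{u_0}{N},\quad m=1-2\mu,\quad \delta=\av{H(W_1|Z_1)}-\mu .
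\]
Per file, $\mu$ is the information that a user lacks and $m$ is the information shared by two caches. The number $\delta$ measures coding across files.

\begin{Lem}\label{basic}
Every scheme has $\mu\ge1-M/N$ and $\delta\ge0$, and $\delta=0$ if the placement is file-wise. For $0\le j\le N$,
\begin{align}
u_j&\ge(N-j)\mu-j\delta,\label{ubound}\\
\av{I(Z_1;Z_2|W_{[j]})}=N-j-2u_j&\le(N-j)m+2j\delta.\label{ibound}
\end{align}
\end{Lem}
\begin{IEEEproof}
We have $N-M\le H(W|Z_1)\le\sum_nH(W_n|Z_1)$, and the second inequality is an equality for a file-wise placement. This proves the first sentence. Averaging $H(W|Z_1,W_{[j]})\ge H(W|Z_1)-\sum_{n\le j}H(W_n|Z_1)$ gives (\ref{ubound}). Finally, $H(Z_1|W_{[j]})=N-j-H(W|Z_1,W_{[j]})$, while $H(Z_1|Z_2,W_{[j]})=H(W|Z_2,W_{[j]})$ by (\ref{pair}). Subtracting, averaging and using (\ref{ubound}) gives (\ref{ibound}).
\end{IEEEproof}

\section{Main Results on the $K$-user Problem with One Sender}

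Let $R_K(M)$ be the least $R$ satisfying the $K-1$ inequalities
\begin{equation}\label{lines}
\big[K(K-1)+a(a+1)\big]M+(K-a)(K-1-a)NR\ \ge\ K(K-1)N,\quad 0\le a\le K-2 .
\end{equation}
Substitution shows that the $a$-th inequality is tight at $(M_a,r_a)$ and $(M_{a+1},r_{a+1})$, where
\begin{equation}\label{corners}
(M_a,r_a)=\left(\frac{(K-1)N}{K-1+a},\ \frac{(K-1)a}{(K-1+a)(K-a)}\right),\qquad 0\le a\le K-1 .
\end{equation}
The lines become steeper as $a$ grows. So $R_K$ is the convex piecewise linear function with corner points (\ref{corners}), and the $a$-th line gives it on $[M_{a+1},M_a]$.

\begin{Theo}\label{main}
For all $K$, $N$ and $M$, we have $R^*(M)\le R_K(M)$. With no restriction on placement or delivery, $R^*(M)=R_K(M)$ in each of the following cases:

\noindent (1) $K\ge3$, $N\ge(K-2)^2$ and $N/\sqrt2\le M\le N$;

\noindent (2) $K\ge3$, $N\ge N_K$ and $N/2\le M\le\frac{K-1}{2K-3}N$;

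\noindent (3) $K\in\{3,4,5\}$, $N\ge N_K$ and $N/2\le M\le N$.

In particular, for $K=4$ and $N\ge12$ the optimal tradeoff is
\[
9M+NR\ge6N,\qquad 7M+3NR\ge6N,\qquad M+NR\ge N,
\]
with corner points $(\frac N2,\frac32)$, $(\frac{3N}5,\frac35)$, $(\frac{3N}4,\frac14)$, $(N,0)$. For $K=5$ and $N\ge26$ it is
\[
16M+NR\ge10N,\quad 13M+3NR\ge10N,\quad 11M+6NR\ge10N,\quad M+NR\ge N,
\]
with corner points $(\frac N2,2)$, $(\frac{4N}7,\frac67)$, $(\frac{2N}3,\frac49)$, $(\frac{4N}5,\frac15)$, $(N,0)$.
\end{Theo}

Section \ref{proof} contains the proof. We first relate the theorem to earlier work.

\begin{Remark}
For $K=3$, (\ref{lines}) reads $M+NR\ge N$ and $4M+NR\ge3N$, and $N_3=4$. This recovers part (1) of \cite[Theorem 1]{WLK} with the same threshold. The other parts of that theorem show that $R_3$ is not optimal for $N=2,3$, so some condition on $N$ is necessary. We do not claim that $N_K$ is the least threshold for $K\ge4$.
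\end{Remark}

\begin{Remark}
For one sender and $N\ge K-1$, \cite[Theorem 3]{WLK} gives the points $a=0,1,K-1$ of (\ref{corners}). Memory sharing between them gives rate $1$ at $K=4$, $M=3N/5$, where $R_4=3/5$. At $M=2N/3$ it gives at least $(K-3)/3$, whereas $R_K(2N/3)\le2/3$ by (\ref{smooth}) below.
\end{Remark}

\begin{Remark}
Converses for a server with $K-1$ users apply to our model, but they can be very loose. At $M=N/2$ a server needs a rate of at most $1$ \cite{MAN}, while a random sender needs $(K-1)/2$ when $N\ge N_K$. The bound of \cite[Lemma 2]{YMA} conditions on more and more caches, and by (\ref{pair}) all its terms after the first vanish here. We get around this by conditioning on resampled copies of the caches.
\end{Remark}

\section{Proof of Theorem \ref{main}}\label{proof}

\subsection{Achievability}\label{ach}
We apply the MAN placement to MDS-coded files. Ma and Tuninetti \cite{MT} used this combination for offline users, and MDS codes were used for D2D networks with silent users in \cite{TS,UNR}. Here the code dimension is chosen so that two caches hold exactly one file's worth of coded symbols of each file. Unlike in \cite{UNR}, the same coded symbols serve all potential senders.

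The point $a=0$ is trivial. Fix $1\le a\le K-1$, let $\tau=K-a$, and let
\[
L=\binom{K-1}{\tau-1}+\binom{K-2}{\tau-1}=\binom{K-1}{\tau-1}\frac{K-1+a}{K-1}.
\]
This is the number of $\tau$-subsets of $[K]$ that meet a given pair of users. Split each $W_n$ into $L$ subfiles and encode them with an MDS code of length $\binom K\tau$ over a large enough field of characteristic two. Denote the coded subfiles by $C_{n,\mathcal T}$, where $\mathcal T\subseteq[K]$ and $|\mathcal T|=\tau$. The placement is
\[
Z_k=(C_{n,\mathcal T}:\ n\in[N],\ k\in\mathcal T),
\]
of size $N\binom{K-1}{\tau-1}/L=M_a$. It is both file-wise and linear.

If User $s$ is the sender, it transmits
\[
X_{\mathcal Q}=\sum_{k\in\mathcal Q\setminus\{s\}}C_{d_k,\mathcal Q\setminus\{k\}}\qquad\text{for all }\mathcal Q\subseteq[K]\text{ with }s\in\mathcal Q,\ |\mathcal Q|=\tau+1 .
\]
Every index set in the sum contains $s$, so the sender can form $X_{\mathcal Q}$. The rate is $\binom{K-1}{\tau}/L=r_a$.

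Consider a requester $k$ and a $\tau$-set $\mathcal T$ that contains $s$ but not $k$. User $k$ stores every term of $X_{\mathcal T\cup\{k\}}$ except $C_{d_k,\mathcal T}$, and therefore recovers that term. It then knows $C_{d_k,\mathcal T}$ for all $L$ sets $\mathcal T$ that meet $\{k,s\}$, and decodes $W_{d_k}$. Memory sharing between the points (\ref{corners}) gives $R^*(M)\le R_K(M)$.

For example, take $K=4$ and $a=2$. Five subfiles and their parity give six symbols $C_{n,ij}$, and each user stores three. As the sender, User 4 transmits $C_{d_1,24}+C_{d_2,14}$, $C_{d_1,34}+C_{d_3,14}$ and $C_{d_2,34}+C_{d_3,24}$. Each requester gains two symbols, which achieves $(\frac{3N}5,\frac35)$.

\subsection{Converse}
For $0\le a\le A-1$, put $t=A-a$. Since $\binom{t+1}2+ta+\binom{a+1}2=\binom K2$, the inequalities
\begin{align}
\binom{t+1}2(R-\mu)+\binom{a+1}2m&\ge ta\mu,\label{target}\\
\binom{t+1}2R&\ge\binom K2\mu-\binom{a+1}2(1-\mu)\label{target2}
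\end{align}
are equivalent. The right side of (\ref{target2}) increases with $\mu$, and replacing $\mu$ by $1-M/N$ gives the $a$-th inequality of (\ref{lines}). It is therefore enough to prove (\ref{target}) for the relevant $a$.

For $a=0$, (\ref{target}) says $R\ge\mu$, which follows from $R\ge\av{H(W_1|Z_1)}=\mu+\delta$. For the other values we use two lemmas, proved in Appendices \ref{appA} and \ref{appB}.

\begin{Lem}\label{stair}
Let $a,t\ge1$, $a+t=A$ and $N\ge a+1$. Put $n=\lfloor(N-1)/a\rfloor$ and $\beta=N-an\in[a]$. Every scheme satisfies
\begin{equation}\label{staireq}
\binom{t+1}2(R-\mu)+\binom{a+1}2m-ta\mu\ \ge\ \delta\left[\binom{t+1}2-a(a-1)-\frac{\beta(t+2a)}{n}\right].
\end{equation}
\end{Lem}

\begin{Lem}\label{copy}
If $N\ge N_K$, every scheme satisfies $R\ge J\mu-\binom J2m$ for all $J\in[A]$.
\end{Lem}

\subsubsection{Large caches}
Suppose that $a\ge1$, $t^2>2a^2$ and $N\ge(K-2)^2$. Then $N\ge t^2\ge2a^2+1$, so $n\ge2a\ge2\beta$ and
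\[
\frac{\beta(t+2a)}n\le\frac t2+a<\binom{t+1}2-a(a-1).
\]
Since $\delta\ge0$, Lemma \ref{stair} gives (\ref{target}).

Now let $N/\sqrt2\le M<N$, and choose $a$ with $M_{a+1}\le M<M_a$. From $M_a>N/\sqrt2$ we get $a<(\sqrt2-1)A$, that is, $t>\sqrt2\,a$. Thus (\ref{target}) holds for this $a$, which proves case (1).

\subsubsection{Small caches}
For $t=1$ and $a=A-1$, (\ref{target}) reads $R\ge A\mu-\binom A2m$. This is Lemma \ref{copy} with $J=A$. It covers the interval $[M_{K-1},M_{K-2}]$ and proves case (2).

\subsubsection{At most five users}
Let $K\le5$ and $N\ge N_K$, so that also $N\ge(K-2)^2$. We have proved (\ref{target}) when $a=0$, when $t=1$, and when $t^2>2a^2$. The only pair left is $(t,a)=(2,2)$, for $K=5$. There $N\ge26$ gives $n\ge12$, and $\beta\le2$. The bracket in (\ref{staireq}) is $1-6\beta/n\ge0$, which proves case (3).

\section{Discussions}
For $K\ge6$, Theorem \ref{main} leaves an interval of cache sizes undecided, and it does not cover small libraries. This section limits how much can be gained in those cases.

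\subsection{File-wise and linear placements}
\begin{Theo}\label{restricted}
Let $K\ge3$, and allow arbitrary delivery.

\noindent (1) If $N\ge K-1$, the optimal rate under file-wise placement is $R_K(M)$ for all $M\in[N/2,N]$.

\noindent (2) For every $N$ and $N/2\le M\le N-1$, the optimal rate under linear placement lies between $R_K(M+1)$ and $R_K(M)$.
\end{Theo}
\begin{IEEEproof}
The scheme of Section \ref{ach} belongs to both classes. A file-wise placement has $\delta=0$, and $N\ge K-1$ ensures $N\ge a+1$. Lemma \ref{stair} then gives (\ref{target}) for every $a\ge1$, and the case $a=0$ always holds. This proves (1). The lower bound in (2) is proved in Appendix \ref{appC}.
\end{IEEEproof}

\begin{Remark}
For $K=3$, part (1) shows that the gains found in \cite{WLK} for $N=2,3$ require coding across files. For any $K$ and $N\ge K-1$, a placement that saves more than one file of memory over ours must mix files and be nonlinear.
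\end{Remark}

\subsection{A constant gap for unrestricted codes}
\begin{Theo}\label{gap}
Let $\bar R(M)=\min\{R_K(M),N-M\}$. For all $K\ge3$, $N\ge2$ and $M\in[N/2,N]$,
\[
\bar R(M)/4\le R^*(M)\le\bar R(M).
\]
If $N\ge N_K$, then also $R^*(M)\ge R_K(M)/2$.
\end{Theo}

For small $N$ we need the following variant of Lemma \ref{copy}, proved in Appendix \ref{appD}.
\begin{Lem}\label{allN}
For every $N$ and $J\in[A]$, every scheme satisfies $\left(1+\frac{J-1}N\right)R\ge J\mu-\binom J2m$.
\end{Lem}

\begin{IEEEproof}[Proof of Theorem \ref{gap}]
With our placement at $M=N/2$, the sender may simply broadcast its whole cache. Memory sharing with $(N,0)$ gives the rate $N-M$, so $R^*\le\bar R$.

Let $\nu=1-M/N$. Convexity gives $R_K(M)\le A\nu$. The inequality of arithmetic and geometric means gives $ta\nu(1-2\nu)\le\binom{a+1}2(1-2\nu)^2+\binom{t+1}2\nu^2$. Hence, for $\nu<1/2$,
\begin{equation}\label{smooth}
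R_K(M)=\nu+\max_a\frac{ta\nu-\binom{a+1}2(1-2\nu)}{\binom{t+1}2}\le\frac{\nu(1-\nu)}{1-2\nu}.
\end{equation}

Put $b_J=J\nu-\binom J2(1-2\nu)$. Since $\mu\ge\nu$, we have $b_J\le J\mu-\binom J2m$. We claim that for each $J_0\in[A]$ there is a $J\in[J_0]$ with
\begin{equation}\label{claim}
2b_J\ge\min\{J_0\nu,R_K(M)\}.
\end{equation}
If $(J_0-1)(1-2\nu)\le\nu$, then $2b_{J_0}\ge J_0\nu$. Otherwise $y=\nu/(1-2\nu)<J_0-1$, and $J=\lfloor y\rfloor+1$ gives
\[
2b_J=(1-2\nu)\big[y(y+1)+(J-y)(1-J+y)\big]\ge\frac{\nu(1-\nu)}{1-2\nu}\ge R_K(M).
\]
This proves (\ref{claim}). With $J_0=A$, Lemma \ref{copy} gives the factor $2$. With $J_0=\min\{A,N\}$, the right side of (\ref{claim}) equals $\bar R(M)$, and Lemma \ref{allN} gives $2R\ge b_J\ge\bar R(M)/2$.
\end{IEEEproof}

\section{Conclusions}
We extended the exact tradeoff for one random sender from three users to four users with $N\ge12$ and five users with $N\ge26$. For any $K$ and $N\ge N_K$, the same formula is optimal for $M\le\frac{K-1}{2K-3}N$ and for $M\ge N/\sqrt2$. Under file-wise placement with $N\ge K-1$, it is optimal at all cache sizes. Two questions about unrestricted codes remain open. One is the complete tradeoff between these two ranges for $K\ge6$, which we know within a factor of $2$ when $N\ge N_K$. The other is the complete tradeoff for $K\ge4$ and $N<N_K$, which we know within a factor of $4$.

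\appendices
\section{Proof of Lemma \ref{stair}}\label{appA}
The shifted demands below come from the proof of \cite[Theorem 4]{YMA}. The additional step is (\ref{sender}). It uses the sender's limited knowledge to replace the entropy of a cache by its mutual information with the sender's cache.

Let User $K$ be the sender. Partition $[N]$ into $\mathcal B_0=[\beta]$ and consecutive blocks $\mathcal B_1,\dots,\mathcal B_a$ of size $n$. Write $W_{\le c}=W_{[\beta+cn]}$. For $r\in[t]$ and $i\in[n]$, consider the demand in which User $r+c$ requests the $i$-th file of $\mathcal B_c$ for each $c\in[a]$, and all other requesters ask for $W_1$. Let $T_r$ be the collection of the $n$ signals for a given $r$. Let $T_{\ge r}=(T_r,\dots,T_t)$, which is empty for $r=t+1$. Define
\[
\rho(r,c)=H(W|Z_{r+c},T_{\ge r},W_{\le c}),\qquad P_c=\sum_{r=1}^t\rho(r,c).
\]
Note that $P_a=0$.

For $r\in[t]$ and $c\in[a]$, User $r+c$ decodes all of $\mathcal B_c$ from $T_r$. Therefore
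\[
\rho(r+1,c-1)-\rho(r,c)=H(T_r|Z_{r+c},T_{\ge r+1},W_{\le c-1})\le H(T_r|T_{\ge r+1},W_{\le c-1}).
\]
Summing over $r$ and using the chain rule,
\begin{equation}\label{column}
P_{c-1}-P_c\le H(T_{\ge1}|W_{\le c-1})+\rho(1,c-1)-\rho(t+1,c-1).
\end{equation}
By (\ref{pair}), $\rho(1,c-1)=H(Z_K|Z_c,T_{\ge1},W_{\le c-1})\le H(Z_K|T_{\ge1},W_{\le c-1})$. As $T_{\ge1}$ is a function of $Z_K$, it follows that
\begin{equation}\label{sender}
H(T_{\ge1}|W_{\le c-1})+\rho(1,c-1)\le H(Z_K|W_{\le c-1}).
\end{equation}
Also by (\ref{pair}), $\rho(t+1,c-1)=H(Z_K|Z_{t+c},W_{\le c-1})$. We substitute these in (\ref{column}) and sum over $c$ to get
\[
P_0\le\sum_{c=1}^aI(Z_K;Z_{t+c}|W_{\le c-1}).
\]
Averaging and applying (\ref{ibound}) with $j=\beta+(c-1)n$ gives
\begin{equation}\label{Pup}
\av{P_0}\le n\binom{a+1}2m+\big(2a\beta+na(a-1)\big)\delta .
\end{equation}

On the other hand, User $r$ requests $W_1$ in each of the $(t-r+1)n$ demands that make up $T_{\ge r}$. Each such signal $X$ satisfies
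\[
H(X|Z_r,W_{\le0})\le H(X|Z_r,W_1)=H(X|Z_r)-H(W_1|Z_r)\le R-H(W_1|Z_r).
\]
Since $\rho(r,0)=H(W|Z_r,W_{\le0})-H(T_{\ge r}|Z_r,W_{\le0})$, averaging and (\ref{ubound}) give
\begin{equation}\label{Plow}
\av{P_0}\ge t(an\mu-\beta\delta)-n\binom{t+1}2(R-\mu-\delta).
\end{equation}
Comparing (\ref{Pup}) with (\ref{Plow}) and dividing by $n$ proves (\ref{staireq}).

\section{Proof of Lemma \ref{copy}}\label{appB}
We combine the successive decoding argument of \cite[Lemma 2]{YMA} and \cite{WBW} with the copy construction of Zhang and Yeung \cite{ZY}.

Let User $K$ be the sender and put $S=Z_K$. Let $X$ be the signal sent when User $j$ requests $W_j$ for every $j\in[A]$; this demand exists because $N\ge N_K\ge A$. Given $W$, draw $Y_1,\dots,Y_A$ independently, with $Y_j$ drawn from the conditional law of $Z_j$ given $(S,W_{[j]})$. Write $Y_{<j}=(Y_1,\dots,Y_{j-1})$.

Given $(S,W_{[j]})$, the tuple $Y_{<j}$ is independent of $(W,Y_j)$, and $Y_j$ has the law of $Z_j$. Hence
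\begin{equation}\label{law}
(S,W_{[j]},Y_{<j},Y_j)\ \text{ and }\ (S,W_{[j]},Y_{<j},Z_j)\ \text{ have the same law.}
\end{equation}
For $j\in[A]$, define
\[
g_j=\av{H(W_j|Z_j,Y_{<j},W_{[j-1]})},\qquad G_j=\av{H(W|Z_j,Y_{<j},W_{[j-1]})}.
\]

\emph{Step 1.} User $j$ decodes $W_j$, so
\begin{align*}
H(X|Y_{<j},W_{[j-1]})&\ge H(X|Z_j,Y_{<j},W_{[j-1]})\\
&=H(W_j|Z_j,Y_{<j},W_{[j-1]})+H(X|Z_j,Y_{<j},W_{[j]}).
\end{align*}
Because $X$ is a function of $S$, (\ref{law}) shows that the last term equals $H(X|Y_{<j+1},W_{[j]})$. Telescoping and averaging, we obtain
\begin{equation}\label{sumg}
R\ge g_1+\dots+g_J.
\end{equation}

\emph{Step 2.} The definition of $Y_{<j}$ names only the files $1,\dots,j-1$. So $\av{H(W_n|Z_j,Y_{<j},W_{[j-1]})}=g_j$ for every $n\ge j$, and $G_j\le(N-j+1)g_j$. Put
\[
x_j=\frac{G_j}{N-j+1},\qquad\epsilon_j=g_j-x_j\ge0 .
\]
In particular, $x_1=\mu$ and $\epsilon_1=\delta$.

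\emph{Step 3.} For $j<A$,
\[
G_{j+1}=\av{H(W|Z_{j+1},Y_{<j},W_{[j]})}-\av{I(W;Y_j|Z_{j+1},Y_{<j},W_{[j]})}.
\]
Exchanging Users $j$ and $j+1$ does not affect $Y_{<j}$, so the first term is $G_j-g_j$. For the second, the construction gives $H(Y_j|W,Y_{<j})=H(Y_j|S,W_{[j]})$, and thus
\[
I(W;Y_j|Z_{j+1},Y_{<j},W_{[j]})\le H(Y_j|W_{[j]})-H(Y_j|S,W_{[j]})=I(Z_j;Z_K|W_{[j]}).
\]
By (\ref{ibound}), $G_{j+1}\ge G_j-g_j-(N-j)m-2j\delta$. Since $G_j-g_j=(N-j)x_j-\epsilon_j$, this says
\begin{equation}\label{rec}
x_{j+1}\ge x_j-m-\frac{\epsilon_j+2j\delta}{N-j}.
\end{equation}

\emph{Step 4.} From (\ref{sumg}) and (\ref{rec}),
\[
R\ge J\mu-\binom J2m+\sum_{j=1}^J\epsilon_j-\sum_{j=1}^{J-1}\frac{J-j}{N-j}(\epsilon_j+2j\delta).
\]
Each $\epsilon_j$ with $j\ge2$ has a nonnegative coefficient, because $J\le N$. Recall that $\epsilon_1=\delta$, and note that $\sum_{j<A}2j(A-j)=(A^3-A)/3$. The total coefficient of $\delta$ is therefore at least
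\[
1-\frac{A-1+(A^3-A)/3}{N-A+1}.
\]
This is nonnegative for $N\ge2(A-1)+(A^3-A)/3=N_K$, which proves the lemma.

\section{Converse Proof of Theorem \ref{restricted}(2)}\label{appC}
We sort the kernels of the caches into a chain by the standard uncrossing technique for submodular functions. All dimensions are divided by $F$. Put $\nu=1-(M+1)/N$.

Let User $K$ be the sender and let $V=\mathbb F_q^{NF}/\ker\varphi_K$. The image $S$ of $W$ in $V$ is uniform and equivalent to $Z_K$, and $\dim V\le M\le N(1-\nu)$. For $j\in[A]$, (\ref{pair}) shows that $\ker\varphi_j$ maps isomorphically onto a subspace $U_j\subseteq V$. Let $\pi_{j,n}$ send a vector of $U_j$ to the $n$-th file component of its preimage in $\ker\varphi_j$.

Fix requests $d=(d_1,\dots,d_A)$, with signal $X$. Let $U_j^\circ=\ker\pi_{j,d_j}\subseteq U_j$, so that $\dim U_j^\circ\ge N-M-1=N\nu$. For a subspace $E\subseteq V$, let $h(E)=H(X|S+E)$, where $S+E$ is the coset containing $S$. Then $h$ is nondecreasing, $h(0)=0$ and $h(V)\le R$. We need two more properties:
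\begin{align}
h(E+E')+h(E\cap E')&\le h(E)+h(E'),\label{sub}\\
h(E)&=\dim\pi_{j,d_j}(E)+h(E\cap U_j^\circ)\qquad(E\subseteq U_j).\label{lindec}
\end{align}
For (\ref{sub}), let $B$, $B'$ and $C$ be the cosets of $E$, $E'$ and $E+E'$ containing $S$. Given $C$, the cosets $B$ and $B'$ are independent, so $I(X;B|C)\le I(X;B|B',C)$. The pair $(B,B')$ is equivalent to $S+(E\cap E')$, so this inequality is (\ref{sub}).

For (\ref{lindec}), let $\tilde E\subseteq\ker\varphi_j$ be the preimage of $E$. Given $W+\tilde E$, the vector $S$ is uniform on $S+E$, so $h(E)=H(X|W+\tilde E)$. The coset $W+\tilde E$ determines $Z_j$. Hence (\ref{dec}) gives $h(E)=H(W_{d_j}|W+\tilde E)+H(X|W+\tilde E,W_{d_j})$, which is (\ref{lindec}).

Define $E_0^j=V$ for $0\le j\le A$, $E_k^0=0$ for $k\ge1$, and
\[
E_k^j=E_k^{j-1}+(E_{k-1}^{j-1}\cap U_j^\circ)\qquad(k\ge1,\ j\in[A]).
\]
By induction on $j$, we have $E_0^j\supseteq E_1^j\supseteq\cdots$, and $E_k^j=0$ for $k>j$. In particular, the two summands above intersect in $E_k^{j-1}\cap U_j^\circ$. Put
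\[
D_{k,j}=\sum_{i>k}\dim E_i^j,\qquad h_{k,j}=\sum_{i>k}h(E_i^j),\qquad p_{k,j}=\dim\pi_{j,d_j}(E_k^{j-1}\cap U_j),
\]
where $h_{k,j}$ is also defined for $k=-1$. Apply the dimension formula and (\ref{sub}) to each $E_i^j$ with $i>k\ge0$. The sums telescope to
\begin{align}
D_{k,j}&=D_{k,j-1}+\dim(E_k^{j-1}\cap U_j^\circ),\label{Drec}\\
h_{k,j}&\le h_{k,j-1}+h(E_k^{j-1}\cap U_j^\circ)\le h_{k-1,j-1}-p_{k,j}.\label{hrec}
\end{align}
The last step uses $h(E_k^{j-1}\cap U_j^\circ)\le h(E_k^{j-1})-p_{k,j}$, which follows from (\ref{lindec}) and monotonicity.

Fix $0\le a\le A-1$ and $t=A-a$. We have $h_{-1,0}\le R$, and (\ref{hrec}) with $k=0$ gives $h_{-1,j}\le R+h_{-1,j-1}-p_{0,j}$. Applying (\ref{hrec}) along the diagonal $j=k+r$ then yields
\begin{equation}\label{diag}
\sum_{k=0}^ap_{k,k+r}\le h_{-1,r-1}\le rR-\sum_{j=1}^{r-1}p_{0,j}\qquad(r\in[t]).
\end{equation}

Now let $d$ be uniform on $[N]^A$. The space $E_k^{j-1}$ does not depend on $d_j$, and $\sum_n\dim\pi_{j,n}(E)\ge\dim E$ for every $E\subseteq U_j$. With (\ref{Drec}), this gives
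\[
N\,\mathbb E\,p_{k,j}\ge\mathbb E\dim(E_k^{j-1}\cap U_j)\ge\mathbb E\,[D_{k,j}-D_{k,j-1}].
\]
In particular, $\mathbb E\,p_{0,j}\ge\nu$. Moreover, $D_{k,k}=0$, $D_{0,j}=\sum_{i\le j}\dim U_i^\circ\ge jN\nu$, and $D_{k,j}\ge D_{0,j}-k\dim V$. Therefore
\[
\sum_{r=1}^t\mathbb E\,p_{k,k+r}\ge\frac1N\,\mathbb E\,D_{k,k+t}\ge(k+t)\nu-k(1-\nu).
\]
Summing (\ref{diag}) over $r$ and taking expectations, we conclude that
\[
\binom{t+1}2R\ge\binom t2\nu+\sum_{k=0}^a\big[(k+t)\nu-k(1-\nu)\big]=\binom K2\nu-\binom{a+1}2(1-\nu).
\]
This is the $a$-th inequality of (\ref{lines}) at cache size $M+1$. Hence $R\ge R_K(M+1)$.

\section{Proof of Lemma \ref{allN}}\label{appD}
Let User $K$ be the sender and put $S=Z_K$. Given $S$, draw libraries $W^{(1)},\dots,W^{(J)}$ independently from the conditional law of $W$. Let $Y_j=\varphi_j(W^{(j)})$. For requests $d$, let $X$ be the signal computed from $S$, and let $V_j=W^{(j)}_{d_j}$.

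The pair $(W^{(j)},S)$ has the law of $(W,S)$, so $V_j$ is a function of $(X,Y_j)$. Hence
\[
H(X|Y_{<j},V_{<j})\ge H(V_j|Y_{\le j},V_{<j})+H(X|Y_{\le j},V_{\le j}),
\]
and telescoping gives
\begin{equation}\label{chain}
R\ge\sum_{j=1}^JH(V_j|Y_{\le j},V_{<j}).
\end{equation}

Fix $d_1,\dots,d_{j-1}$ and sum the $j$-th term over $d_j\in[N]$. Since $S$ is a function of $W^{(j)}$, the sum is at least
\[
H(S|Y_{\le j},V_{<j})\ge H(S|Y_{\le j})-H(V_{<j}|Y_{\le j}).
\]
The subtracted term is zero for $j=1$. For $j\ge2$ it is at most $R$, because one signal and $Y_{<j}$ determine $V_{<j}$. Conditional independence gives $I(S;Y_{\le j})\le\sum_{i\le j}I(S;Z_i)$, so
\[
H(S|Y_{\le j})\ge H(S|Z_j)-\sum_{i<j}I(S;Z_i).
\]
By (\ref{pair}) and (\ref{ibound}), the right side has average $N\mu-(j-1)Nm$. Averaging (\ref{chain}) over $d\in[N]^A$ and over labellings now gives $R\ge J\mu-\binom J2m-(J-1)R/N$, as required.

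\end{document}
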